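# Exact Limits of Personalized Federated Conformal Prediction with Disjoint Agents and Score Offsets

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated conformal prediction (PFCP) borrows data from source agents to improve the test-conditional coverage of a target agent. Its analysis assumes that every source is present at every covariate value. We determine how much can be gained when the sources cover the covariate space only jointly. We consider sets that threshold a fixed score, a $\beta$-Hölder conditional score distribution, and known covariate laws. Each source is at least as large as the target and differs from it by an unknown score offset. When the target is uniform and $K$ equally large sources are uniform on disjoint convex territories of comparable size and shape, we find the minimax test-conditional miscoverage error up to constants, for every $\beta$ and every dimension.

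For Lipschitz distributions, order $n$ observations per agent and territories that divide all $d$ coordinates, the error behaves as follows as $K$ grows. On the line it falls to $n^{-2/5}$ and then returns to the target-only rate $n^{-1/3}$. In the plane it stalls at $n^{-3/8}$. For $d\ge3$ it reaches $n^{-1/2}$. The lower bounds hold in a Gaussian scale model of the kind used to evaluate PFCP, and a marginally valid conformal set attains them.

## 1 Introduction

The agents of a federated system often serve different parts of a population. Hospitals have catchment areas, and operational records are divided by month. Each agent also has its own noise level. An agent with few data, spread over the whole population, would like to combine what the others know about their own parts.

Conformal prediction [2] gives this agent marginal coverage from its own data. Coverage conditional on the test input is harder, because it requires the conditional distribution of the conformity score [3, 4]. Min, Zhang, Peng and Zou [1] estimate this distribution either from the target alone, which they call generalized localized conformal prediction (GLCP), or with the help of the pooled sources and a density ratio, which is PFCP. Their Theorem 2.8 predicts a gain when the pooled distribution and the ratio are both estimated well. Their Assumption 2(i) gives every source a non-negligible weight at every covariate value, while their Remark 2.7 suggests that the essential requirement is only a lower bound on the *mixture* of the sources.

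We show that these two conditions permit very different rates. When territories are disjoint, a difference between two neighbours may come from the agents or from a rapid change of the target distribution along their border. Small ambiguities of this kind accumulate over many borders, and we compute their total effect.

**Problem formulation.** Covariates lie in $[0,1]^d$, and every agent has a fixed real-valued score. The target has a training set and a calibration set, each of size $n$, with covariate law $\mu_0$ and conditional score CDF $F(s\mid x)$. Source $k\in[K]$ has $n_k$ observations with covariate law $\mu_k$, and $N=\sum_k n_k$. All observations are independent.

A *threshold rule* outputs $\{y:s(x,y)\le\widehat q(x)\}$, where $\widehat q$ is any measurable, possibly randomized, function of all the data. Up to a null boundary, this includes GLCP and PFCP with any component algorithms. The test-conditional miscoverage error and its minimax value are

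$$\operatorname{err}(x)=\mathbb E\big|F(\widehat q(x)\mid x)-(1-\alpha)\big|,\qquad \mathcal M=\inf_{\widehat q}\ \sup\ \sup_x\operatorname{err}(x).$$

The first supremum is over the model of Section 2.1, with the covariate laws held fixed.

**Contributions.** All results concern that model, in which sources differ from the target by score offsets and covariate laws are known.

- For uniform covariates on regular convex territories, we determine $\mathcal M$ up to constants, logarithms included (Theorem 2.4). The critical number of divided coordinates is $p=2+1/\beta$.
- If all coordinates are divided and $(d-1)\beta<1$, then sufficiently fine territories leave no gain in rate over the target alone, however large each source is (Corollary 2.6).
- Letting neighbouring territories overlap lowers the critical number to $2$. In the Lipschitz planar case with equal sample sizes, this replaces $n^{-3/8}$ by $n^{-1/2}$ up to a logarithm (Theorem 2.5).
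- We construct a conformal set that attains these rates and keeps finite-sample marginal validity.

**Related work.** Recent analyses of localized conformal prediction give upper bounds on conditional miscoverage [6, 7], and [5] adds imperfect auxiliary information. Minimax results are available for one population [8] and under a known covariate shift [9]. Nonparametric transfer with a simple source-to-target correction is studied in [10, 11]. Halconruy et al. [12] let the correction vary between the cells of a tessellation. In our setting, fitting each offset from the target points in its own cell costs $\sqrt{K/n}$, and we show when the borders permit a polynomially smaller error. To our knowledge, the rates for disjoint territories are new.

Several ideas come from elsewhere. The reduction to a modulus of continuity, and the linear estimator that attains it, are due to Donoho and Liu [13] and Donoho [14]. A single border is a regression discontinuity problem [15]. Recovering offsets from unbiased pairwise comparisons is governed by electrical resistance [16, 17], which is the mechanism of our overlapping case. Dimension thresholds for $p$-resistances appear in [18, 19], where the analyst chooses the exponent. Here the exponent is forced by the smoothness and limits every threshold rule.

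## 2 Methodology

Write $\mu g=\int g\,d\mu$, and let $\operatorname{Var}_k(g)$ be the variance of $g$ under $\mu_k$. With $j=\lceil\beta\rceil-1$, let $\|g\|_\beta$ be the maximum of the sup norms of the derivatives of order at most $j$ and the $(\beta-j)$-Hölder constants of those of order $j$. Put $\rho=N^{-\beta/(2\beta+d)}$. The constants $c,C$ and those implicit in $\asymp$ depend only on $\alpha,\beta,d$ and on $L\ge2$ and $f_0$ below.

### 2.1 The offset model

**Assumption 1.** Source $k$ has conditional score CDF $F(s-a_k\mid x)$, where $a_k\in[-L,L]$ is unknown.

**Assumption 2.** Each $F(\cdot\mid x)$ has density at most $L$ and second moment at most $L$. Its mean $\theta(x)$ satisfies $\|\theta\|_\beta\le L$, and $\|F(s\mid\cdot)\|_\beta\le L$ for every $s$.

**Assumption 3.** The laws $\mu_0,\dots,\mu_K$ are known. Each $n_k$ is even and at least $n$. The mixture $N^{-1}\sum_kn_k\mu_k$ has a density $f_{\rm mix}\ge f_0>0$.

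**Remark 2.1.** In the synthetic experiments of [1], the target noise is $N(0,\sigma^2(x))$ and the noise of source $k$ is $N(0,\gamma_k\sigma^2(x))$. With exact mean functions and the logarithm of the absolute residual as score, Assumption 1 holds with $a_k=\frac12\log\gamma_k$. Taking logarithms does not change the sublevel sets of the score. All our lower bounds use this Gaussian model, with Hölder $\log\sigma$ and $\gamma_k\in[1,1.4]$.

Suppose that the target score is shifted by a function $g(x)$. Source $k$ can absorb the average $\mu_kg$ into its offset, so it reveals only the variation of $g$ within its own population. This leads to

$$I(g)=n\,\mu_0g^2+\sum_{k=1}^Kn_k\operatorname{Var}_k(g),\qquad \omega=\sup\{\|g\|_\infty:\ \|g\|_\beta\le1,\ I(g)\le1\}.\tag{1}$$

### 2.2 Conformal prediction with aligned scores

Each source splits its sample into two halves. The weights $v_{k,j}$ and the kernel $W$ are specified in Section A.1.

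**Step 1.** Using the target training set (indexed by $j=0$) and the first halves, estimate each offset by
$$\widehat a_k=\bar S_k-\sum_{j=0}^K\sum_iv_{k,j}(X_{j,i})S_{j,i},$$
where $\bar S_k$ is the mean score in the first half of source $k$.

**Step 2.** Using the second halves, compute
$$\widetilde F(s\mid x)=\frac2N\sum_{k,i}W(x,X_{k,i})\,\mathbb 1\{S_{k,i}-\widehat a_k\le s\}.$$

**Step 3.** Let $F^\uparrow(s\mid x)$ be $\sup_{t\le s}\widetilde F(t\mid x)$ clipped to $[0,1]$. Set $\widehat F(s\mid x)=(1-\omega)F^\uparrow(s\mid x)+\omega\Phi(s)$, where $\Phi$ is the standard normal CDF.

**Step 4.** As in [1, 4], compute $V_i=\widehat F(S_i\mid X_i)$ on the calibration set. Let $\widehat v$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of $V_1,\dots,V_n,1$, and output

$$\widehat C_\alpha(x)=\{y:\widehat F(s(x,y)\mid x)\le\widehat v\}.\tag{2}$$

### 2.3 Theoretical Analysis

The first theorem adapts the modulus principle of [13, 14] to conditional coverage.

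**Theorem 2.2 (General designs).** *Under Assumptions 1–3, $\mathcal M\asymp\omega$, and the set (2) satisfies $\sup_x\operatorname{err}(x)\le C\omega$. Its marginal coverage is at least $1-\alpha$ whether or not Assumptions 1 and 2 hold.*

A uniform version of Assumption 2(i) of [1] gives the benchmark.

**Corollary 2.3 (Full overlap).** *If, in addition, every $\mu_k$, $k\in[K]$, has density at least $f_{\rm mix}/L$, then $\mathcal M\asymp\rho+n^{-1/2}$.*

We now let the sources divide $\nu\in[d]$ of the coordinates and share the others. Division by time has $\nu=1$, and division by geography has $\nu=2$. Put $w=K^{-1/\nu}$.

**Assumption 4.** Closed convex cells $T_1,\dots,T_K$ with disjoint interiors cover $[0,1]^\nu$. Each has diameter at most $Lw$ and volume at least $w^\nu/L$. The law $\mu_k$ is uniform on the territory $T_k\times[0,1]^{d-\nu}$, the law $\mu_0$ is uniform on $[0,1]^d$, and $n_k=m$ for all $k$.

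The mixture density then lies between two positive constants. Let $p=2+1/\beta$ and $\ell=1+\log(K\wedge n)$, and define

$$\Sigma_p=\left\{\frac{K^{1-(\nu-1)\beta}}{m^{\nu\beta}\,n^{2\beta+1-\nu\beta}}\right\}^{\frac1{4\beta+2+\nu}}\mathbb 1\{\nu<p\},\qquad \Lambda_p=\Big(\frac wm\Big)^{1/p}\ell^{1-1/p}\,\mathbb 1\{\nu=p\},$$

$$\Sigma_2=\Big(\frac K{mn}\Big)^{1/4}\mathbb 1\{\nu=1\},\qquad \Lambda_2=\Big(\frac\ell m\Big)^{1/2}\mathbb 1\{\nu=2\},$$

$$U=\min\big\{\sqrt{K/n},\ n^{-\beta/(2\beta+\nu)}\big\},\qquad R_0=\rho+n^{-1/2}+\min\{U,\ \Sigma_p+\Sigma_2\}.$$

**Theorem 2.4 (Disjoint territories).** *Under Assumptions 1–4, for every $\beta>0$ and all $K$ and $m\ge n$,*
$$\mathcal M\asymp R_0+\Lambda_p+\Lambda_2.$$
*Moreover, for every threshold rule some distribution in the model has $\int\operatorname{err}(x)\,dx\ge cR_0$.*

The exponent $p$ comes from staircases. A $\beta$-Hölder function can climb by $\Delta$ within a strip of width $\Delta^{1/\beta}$ along a border and stay flat elsewhere. The offsets absorb the flat parts. Only observations in the strip see the step, so its information is proportional to $\Delta^{2+1/\beta}$. The hard perturbations behind $\Sigma_p$ are hills made of many such steps.

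**Theorem 2.5 (Overlap between neighbours).** *In the setting of Theorem 2.4, let $\mu_k$ instead be uniform on the points of $[0,1]^d$ within sup-distance $w$ of its territory. Then*
$$\mathcal M\asymp\rho+n^{-1/2}+\min\{U,\Sigma_2\}+\Lambda_2.$$

Finally, we express the lower bound in the criteria of [1], where $\delta_1(x;\widehat F)=d_{\rm TV}(\widehat F(\cdot\mid x),F(\cdot\mid x))$ and coverage is averaged over the calibration set.

**Corollary 2.6 (Limits of PFCP).** *Under Assumptions 1–4, let $\widehat F$ be any conditional CDF estimator computed from the collection $\mathcal T$ of target training data and source data. With suprema taken over the model:*

1. *$\sup\mathbb E\,\delta_1(X_{n+1};\widehat F)\ge cR_0$.*
2. *If the transformed score has a continuous distribution given $\mathcal T$, then the conformal set (2) built from $\widehat F$ satisfies*
$$\sup\mathbb E\big|\mathbb P\{Y_{n+1}\in\widehat C_\alpha(X_{n+1})\mid X_{n+1},\mathcal T\}-(1-\alpha)\big|\ge cR_0-n^{-1/2}.$$
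3. *If $\nu=d$ and $(d-1)\beta<1$, then for every $m\ge n$ and all sufficiently large $K$, $R_0\ge n^{-\beta/(2\beta+d)}$. The target attains this rate alone.*

**Remark 2.7.** For equal cubical cells, the pooled covariate law is exactly that of the target. In our hard instances the pooled joint density is then at least $1/\sqrt{1.4}$ times the target's. A lower bound on the mixture therefore does not secure any gain in rate. This is consistent with Theorem 2.8 of [1], whose gain is conditional on accurate component estimates.

## 3 Examples

Table 1 specializes the results to Lipschitz distributions and agents of comparable size.

Table 1: Order of $\mathcal M$ for $\beta=1$, $\nu=d$ and $m=n$. Here $\rho=(Kn)^{-1/(d+2)}$.

| $d$ | Disjoint territories | Overlap between neighbours | Full overlap |
|---|---|---|---|
| $1$ | $\rho+\min\{(K/n^3)^{1/7},n^{-1/3}\}$ | $\rho+\min\{K^{1/4}n^{-1/2},n^{-1/3}\}$ | $\rho+n^{-1/2}$ |
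| $2$ | $\rho+n^{-3/8}$ | $\rho+(\ell/n)^{1/2}$ | $\rho+n^{-1/2}$ |
| $3$ | $\rho+n^{-1/2}+K^{-1/9}n^{-1/3}\ell^{2/3}$ | $\rho+n^{-1/2}$ | $\rho+n^{-1/2}$ |
| $\ge4$ | $\rho+n^{-1/2}$ | $\rho+n^{-1/2}$ | $\rho+n^{-1/2}$ |

**The line.** Here $\Sigma_p=(K/n^3)^{1/7}$. The term $\rho$ dominates for $K\le n^{1/5}$. For $n^{1/5}\le K\le n^{2/3}$ we have $\Sigma_2\le\Sigma_p\le U$, and beyond that the minimum is $U=n^{-1/3}$. The best number of agents is thus of order $n^{1/5}$, with error $n^{-2/5}$. Further agents bring more data, but the additional borders outweigh them.

**The plane.** Here $\Sigma_p=n^{-3/8}$ for every $K$. The cap $U$ is smaller only when $K<n^{1/4}$, where $\rho$ dominates. For large $K$, the hard perturbation is a staircase hill of height $n^{-3/8}$ and radius $n^{-1/8}$. It covers about $Kn^{-1/4}$ territories, each holding information of order $n^{1/4}/K$ about it. The total stays bounded even though $N\to\infty$.

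## 4 Conclusion

In the offset model, what the sources can contribute to conditional coverage is determined by the variation within each agent's population. Coverage of the target by the mixture does not measure this. For regular disjoint territories, the exact rate changes form at $2+1/\beta$ divided coordinates, and below that number the borders can cost a polynomial factor. The conformal set (2) attains the resulting limit.

# A Technical Appendices

## A.1 Implementation Details

**Weights.** Let $\mathcal H$ be the Hilbert space of tuples $v=(v_0,\dots,v_K)$ with $\mu_jv_j=0$ for $j\ge1$ and
$$\|v\|^2=n\mu_0v_0^2+\sum_{j\ge1}(n_j/2)\mu_jv_j^2.$$
Put $Dg=(g,g-\mu_1g,\dots,g-\mu_Kg)$, so that $I(g)\le2\|Dg\|^2$. By homogeneity, (1) gives $|\mu_kg|\le2\omega(\|g\|_\beta+\|Dg\|)$.

By the Hahn–Banach theorem, the functional $(g,Dg)\mapsto\mu_kg$ extends with the same bound to the direct sum of the Hölder space and $\mathcal H$. Its second component is represented by some $v_k=(v_{k,0},\dots,v_{k,K})\in\mathcal H$ with

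$$\|v_k\|\le2\omega,\qquad|\mu_kg-\langle v_k,Dg\rangle|\le2\omega\|g\|_\beta\quad\text{for all }g.\tag{3}$$

Step 1 may use any solution of this convex feasibility problem.

**Kernel.** Let $h=1/\lceil N^{1/(2\beta+d)}\rceil$. Let $\Pi(x,x')$ be the kernel of the $L_2$ projection onto piecewise polynomials of degree at most $\lceil\beta\rceil-1$ on the grid of side $h$. It is bounded by $Ch^{-d}$ and vanishes unless $x$ and $x'$ share a grid cube. Set $W(x,x')=\Pi(x,x')/f_{\rm mix}(x')$.

## A.2 Proofs

We use three elementary facts. The second follows from Taylor expansion and the equivalence of norms on polynomials of bounded degree.

**(F1)** If $t\le1$ and all derivatives of order $i\le\lceil\beta\rceil$ are bounded by $C\epsilon t^{-i}$, then $\|g\|_\beta\le C\epsilon t^{-\beta}$.

**(F2)** If $\|g\|_\beta\le C$ and $E\subset[0,1]^d$ is a ball of radius $ct$ within distance $Ct$ of $x$, then for every constant $a$,
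$$|g(x)-a|\le Ct^\beta+C\Big\{t^{-d}\int_E(g-a)^2\Big\}^{1/2}.$$

**(F3)** In a convex body in $\mathbb R^j$ of diameter at most $Cw$, the points within distance $b$ of the boundary have volume at most $Cbw^{j-1}$. If the body has volume at least $cw^j$, it therefore contains a ball of radius $c'w$.

### A.2.1 A testing lemma

**Lemma A.1.** *Suppose that $I(g_j)\le C_1$ for $j\in[J]$ and that $\|\sum_{j\in A}g_j\|_\beta\le C_1$ for every $A\subset[J]$. There are $2^J$ Gaussian models satisfying Assumptions 1 and 2 such that, for every threshold rule and every $x$, the average of $\operatorname{err}(x)$ over these models is at least $c\max_j|g_j(x)|$. Here $c$ also depends on $C_1$.*

*Proof.* For $g=\sum_{j\in A}g_j$, take the target score and the offsets to be
$$S=\delta g(X)+\log|\xi|,\quad\xi\sim N(0,1),\qquad a_k=\tfrac12\log1.2-\delta\mu_kg.$$
The CDF $H(s)=2\Phi(e^s)-1$ of $\log|\xi|$ has bounded derivatives of all orders, density in $(0,1)$, and second moment less than $1.7$. For a small constant $\delta$, Assumptions 1 and 2 hold and $\gamma_k=e^{2a_k}\in[1,1.4]$.

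Pair the models that differ only in the inclusion of $j$. Their log standard deviations differ by $\delta g_j$ at the target and by $\delta(g_j-\mu_kg_j)$ at source $k$. Centered normals whose log standard deviations differ by $a$, with $|a|\le1/2$, have Kullback–Leibler divergence at most $2a^2$. The divergence between the two laws of all the data is thus at most $4\delta^2I(g_j)$. For small $\delta$, Pinsker's inequality bounds their total variation by $1/2$.

Since $H'$ is positive and continuous, $|H(q)-(1-\alpha)|\ge c\min\{1,|q-H^{-1}(1-\alpha)|\}$. Every value of $\widehat q(x)$ therefore incurs losses summing to at least $c\delta|g_j(x)|$ under the two models. Integrate against the minimum of their likelihoods and average over the pairs. ∎

### A.2.2 Proofs of Theorem 2.2 and Corollary 2.3

Lemma A.1 with $J=1$ gives $\mathcal M\ge c\omega$. Marginal validity is the usual split conformal guarantee [2], because $\widehat F$ is independent of the calibration set.

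We first note that

$$c(\rho+n^{-1/2})\le\omega\le1.\tag{4}$$

Indeed, the constant $n^{-1/2}$ is feasible in (1). Also, some open cube of the $h$-grid has mass at most $2Nh^d$ under $n\mu_0+\sum_kn_k\mu_k$, and a smooth bump of height $ch^\beta$ on that cube is feasible.

**Offsets.** Since $\mu_jv_{k,j}=0$ for $j\ge1$, the double sum in Step 1 has mean $\langle v_k,D\theta\rangle$. Its variance is at most $C\|v_k\|^2$. The average $\bar S_k$ has mean $\mu_k\theta+a_k$ and variance at most $C/n$. By (3) and (4), $\mathbb E|\widehat a_k-a_k|\le C\omega$.

**Conditional CDF.** Condition on the data of Step 1. The mean of $\widetilde F(s\mid x)$ is
$$\sum_k\frac{n_k}N\int W(x,x')F(s+\widehat a_k-a_k\mid x')\,d\mu_k(x').$$
Uniformly in $s$, deleting the terms $\widehat a_k-a_k$ changes it by at most $L\sum_k\lambda_k|\widehat a_k-a_k|$. Here the $\lambda_k\ge0$ are deterministic and sum to $\int|\Pi(x,x')|dx'\le C$. What remains is $\int\Pi(x,x')F(s\mid x')dx'$, which is within $Ch^\beta$ of $F(s\mid x)$.

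For the centered part, symmetrize, order the aligned scores and apply Doob's $L_2$ inequality. The expected supremum over $s$ is at most
$$C\Big\{N^{-1}\int W(x,x')^2f_{\rm mix}(x')\,dx'\Big\}^{1/2}\le C(Nh^d)^{-1/2}.$$
Step 3 adds at most $\omega$ to the uniform error. Hence $e(x)=\sup_s|\widehat F(s\mid x)-F(s\mid x)|$ satisfies $\sup_x\mathbb Ee(x)\le C\omega$.

**Calibration.** Condition on $\widehat F$ and let $V=\widehat F(S\mid X)$ for a fresh target point. Its CDF $F_V$ is continuous, because $\widehat F(\cdot\mid x)$ is strictly increasing. Given $X=x$, the variable $V$ is within $e(x)$ of a uniform variable. Thus, for $v\in[0,1]$,
$$|\mathbb P(V\le v\mid X=x)-F_V(v)|\le e(x)+\mu_0e.$$
The variable $B=F_V(\widehat v)$ is a uniform order statistic, or the constant $1$ if the required rank is $n+1$. It satisfies

$$|\mathbb EB-(1-\alpha)|\le(n+1)^{-1},\qquad\operatorname{Var}(B)\le(4n)^{-1}.\tag{5}$$

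Together with (4), these bounds give $\operatorname{err}(x)\le C\omega$.

For Corollary 2.3, a feasible $g$ satisfies $cN\int(g-\int g)^2\le1$. By (F2), $\|g-\int g\|_\infty\le C\rho$. Since $|\mu_0g|\le n^{-1/2}$, we get $\omega\le C(\rho+n^{-1/2})$, which matches (4). ∎

### A.2.3 Proof of the upper bound in Theorem 2.4

Define $\Psi(\Delta)=\min\{\Delta^2,\Delta^p/w\}$ and $t_\epsilon=(n\epsilon^2)^{-1/\nu}$. If $n^{-1/2}\le\epsilon\le U$, then $w\le t_\epsilon\le1$ and $\epsilon\le t_\epsilon^\beta$. Substitution gives

$$\frac mw\,\epsilon^p\Big(\frac{t_\epsilon}w\Big)^{\nu-p}=\Big(\frac\epsilon{\Sigma_p}\Big)^{\frac{4\beta+2+\nu}{\nu\beta}}\ \ (\nu<p),\qquad m\epsilon^2\frac w{t_\epsilon}=\Big(\frac\epsilon{\Sigma_2}\Big)^4\ \ (\nu=1).\tag{6}$$

With $\lambda=w^\beta\sqrt m$, we also have

$$(w/m)^{1/p}=m^{-1/2}\lambda^{\frac1{2\beta+1}},\qquad\rho\ge N^{-\frac\beta{2\beta+\nu}}=m^{-1/2}\lambda^{\frac\nu{2\beta+\nu}}.\tag{7}$$

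Considering $\lambda\le1$ and $\lambda>1$ separately shows that $(w/m)^{1/p}\le\rho+n^{-1/2}$.

By Theorem 2.2, it suffices to bound $\|g\|_\infty$ for $g$ feasible in (1).

**Part 1: reduction to cell means.** Let $g^\circ$ be the average of $g$ over the last $d-\nu$ coordinates. Then
$$\operatorname{Var}_k(g)=\operatorname{Var}_k(g^\circ)+\mu_k(g-g^\circ)^2.$$
So $\int(g-g^\circ)^2\le C/N$, and (F2) gives $\|g-g^\circ\|_\infty\le C\rho$. The function $g^\circ$ is also feasible, and replacing $d$ by $\nu$ does not increase $\rho$. We may therefore assume $d=\nu$.

Let $u_k$ be the mean of $g$ on $T_k$, and let $u$ be the step function with these values. Then $\int_{T_k}(g-u_k)^2\le C/N$. For $x\in T_k$, contract the ball from (F3) towards $x$ and apply (F2) with $t=h\wedge w$. This gives $|g(x)-u_k|\le C(\rho+m^{-1/2})$.

It remains to bound $|u_k|$. From $\int u^2\le\int g^2\le1/n$ we get $|u_k|\le C\sqrt{K/n}$. By (F2), also $\|g\|_\infty\le Cn^{-\beta/(2\beta+\nu)}$. Thus $|u_k|\le CU$.

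Put $\epsilon=n^{-1/2}+\Sigma_p+\Sigma_2$. If $\epsilon\ge U$, then $U\le R_0$ and we are done. Assume from now on that $\epsilon<U$, so that $\epsilon\le R_0$.

**Part 2: the information in the borders.** Divide the unit cube into closed blocks of side $1/M$, where $M=\lceil1/w\rceil$. For a block $Q$, let $o_Q$ be the largest difference $|u_k-u_l|$ between cells that meet $Q$. We claim that

$$\sum_Q\Psi(o_Q)\le C/m.\tag{8}$$

Fix $Q$ with $o_Q>0$. Let $Q^+$ be the box of points of the unit cube within sup-distance $Lw$ of $Q$. It contains every cell that meets $Q$, and it meets at most $C$ cells. Between the two values defining $o_Q$, there is therefore an open interval of length $co_Q$ that contains no value of a cell meeting $Q^+$. Call such a cell high or low according to its side of this interval.

Both types fill volume at least $w^\nu/L$ in $Q^+$. By the relative isoperimetric inequality for a box with sides of order $w$, their common boundary has $(\nu-1)$-dimensional measure at least $cw^{\nu-1}$. Hence some high cell $T_k$ and low cell $T_l$ share a face of measure at least $cw^{\nu-1}$, and $\Delta=|u_k-u_l|\ge co_Q$.

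This face is convex and lies in a hyperplane separating the two cells. By (F3), it contains a disk of radius $cw$. By the volume and diameter bounds, each cell contains a point at distance at least $cw$ from the hyperplane and at most $Lw$ from the disk. Convexity then places in each cell a right cylinder of height $cw$ over the concentric disk of half the radius. For $\nu=1$, the cylinders are simply intervals on the two sides of a common endpoint.

Take a line normal to the face through these cylinders, and its segment $[-b,b]$ centered at the face, where $b=c_1\min\{w,\Delta^{1/\beta}\}$. On this segment $u$ is a step of height $\Delta$. By scaling, its $L_2$ distance from the polynomials of degree at most $\lceil\beta\rceil-1$ is at least $c\Delta\sqrt b$. The distance of $g$ from these polynomials is at most $Cb^{\beta+1/2}$. For small $c_1$, it follows that $\int_{-b}^b(g-u)^2\ge c\Delta^2b$.

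Integrating over the disk and dividing by the cell volumes gives
$$\operatorname{Var}_k(g)+\operatorname{Var}_l(g)\ge c\Psi(\Delta)\ge c\Psi(o_Q).$$
Each cell meets at most $C$ of the boxes $Q^+$, so summation proves (8).

**Part 3: accumulation across borders.** Write $u(B)$ for the average of $u$ on $B$. Adjacent blocks meet a common cell, so $|u(Q)-u(Q')|\le o_Q+o_{Q'}$.

Let $B$ be a cube with $r$ blocks per side, and $B'$ a subcube with at least $r/2$. Join independent uniform blocks of $B'$ and $B$ by changing one coordinate at a time. The path uses any given adjacent pair with probability at most $Cr^{1-\nu}$. Therefore

$$|u(B')-u(B)|\le Cr^{1-\nu}\sum_{Q\subset B}o_Q.\tag{9}$$

Fix a cell $T_k$ and put $\beta'=\beta\wedge1$. Set
$$r=\lceil Mt_\epsilon\rceil\asymp t_\epsilon/w,\qquad r_0=r\wedge\max\{1,\lfloor Mn^{-1/(2\beta')}\rfloor\}.$$
Choose nested cubes $B_0\subset\dots\subset B_J$, with $B_0$ meeting $T_k$ and with $r_i=(2^ir_0)\wedge r$ blocks per side, stopping when $r_J=r$. Since $r/r_0\le\min\{M,2n^{1/(2\beta')}\}$, we have $J+1\le C\ell$.

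At the large end, $|u(B_J)|\le(n|B_J|)^{-1/2}\le\epsilon$. At the small end, $|u_k-u(B_0)|\le C(\rho+n^{-1/2})$. This follows from the smoothness of $g$ if $r_0>1$, and from (7) and (8) if $r_0=1$.

Let $\kappa_Q=\sum_ir_i^{1-\nu}\mathbb 1\{Q\subset B_i\}$. Sum (9) along the chain, and apply Hölder's inequality separately to the blocks with $o_Q>w^\beta$ and those with $o_Q\le w^\beta$. By (8),

$$|u(B_0)-u(B_J)|\le C\sum_Q\kappa_Qo_Q\le Cm^{-1/2}\|\kappa\|_2+C(w/m)^{1/p}\|\kappa\|_{p'},\tag{10}$$

where $a'=a/(a-1)$ for $a\in\{2,p\}$.

The triangle inequality gives $\|\kappa\|_{a'}\le\sum_ir_i^{1-\nu/a}$. This is at most $Cr^{1-\nu/a}$ if $\nu<a$, and at most $C$ if $\nu>a$. If $\nu=a$, then $\nu\ge2$, so $\kappa_Q\le Cr_i^{1-\nu}$ for the first $i$ with $Q\subset B_i$. As $(\nu-1)a'=\nu$, we obtain $\|\kappa\|_{a'}^{a'}\le C(J+1)\le C\ell$.

The term of (10) with exponent $a$ is therefore at most

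- $C\epsilon$ when $\nu<a$, by (6);
- $C\Lambda_a$ when $\nu=a$;
- $C(\rho+n^{-1/2})$ when $\nu>a$, by (7) and $m\ge n$.

Hence $|u_k|\le C(R_0+\Lambda_p+\Lambda_2)$. ∎

### A.2.4 Proof of the lower bounds in Theorem 2.4

**Part 1: staircases.** Fix $w\le t\le1$ and $0<\epsilon\le t^\beta$. Put $\Delta=\epsilon w/t$ and $b=\Delta^{1/\beta}$. Let $G$ be a function on $\mathbb R^\nu$ whose derivatives of order $i\le\lceil\beta\rceil$ are bounded by $C\epsilon t^{-i}$. We define a linear operator $\mathcal S$ that depends on $(\epsilon,t)$.

If $b>w$, let $\mathcal SG=G$. Otherwise, fix points $z_k\in T_k$, and let $G^\#$ equal $G(z_k)$ on $T_k$ and $G$ outside the unit cube. Set $\mathcal SG=G^\#*\zeta_b$, where $\zeta_b$ is a fixed smooth probability density rescaled to the ball of radius $b$. We view $\mathcal SG$ as a function of the first $\nu$ coordinates.

In both cases, $\mathcal SG(x)$ is an average of values of $G$ within distance $(L+1)w$ of $x$, and

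$$|\mathcal SG-G|\le C\Delta,\qquad\|\mathcal SG\|_\beta\le C,\qquad\operatorname{Var}_k(\mathcal SG)\le C\Psi(\Delta).\tag{11}$$

The first bound follows from the averaging property. The others are immediate if $b>w$. If $b\le w$, write
$$\mathcal SG=G*\zeta_b+(G^\#-G)*\zeta_b.$$
By (F1), the two terms have norms at most $C\epsilon t^{-\beta}$ and $C\Delta b^{-\beta}$, and both are bounded. On $T_k$, the function $\mathcal SG-G(z_k)$ is bounded by $C\Delta$ and vanishes farther than $b$ from the boundary. By (F3), its mean square is at most $C\Delta^2b/w=C\Psi(\Delta)$.

Fix $C_0$ so that $t\ge C_0w$ implies $|\mathcal SG-G|\le\epsilon/2$ and $(L+1)w\le t/4$.

**Part 2: the terms of $R_0$.** Apply Lemma A.1 to the constant $n^{-1/2}$, and separately to smooth bumps of height $h^\beta$ on the cubes of the $h$-grid. Integration over $x$ gives the lower bounds $cn^{-1/2}$ and $c\rho$.

Now let $\epsilon=\min\{U,\max(\Sigma_p,\Sigma_2)\}$. We may assume $\epsilon>C_0^{\nu/2}n^{-1/2}$, since otherwise this term is already covered. Then $t=C_0t_\epsilon$ lies in $[C_0w,1]$, and $\epsilon\le t^\beta$.

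Take $\lfloor1/t\rfloor^\nu$ disjoint cubes of side $t$. Let $G_j$ be a smooth bump supported inside the $j$-th cube and equal to $\epsilon$ on the concentric cube of side $t/2$. Put $g_j=\mathcal SG_j$. By linearity and (11), every subset sum of the $g_j$ has bounded Hölder norm. Each $g_j$ is nonzero on at most $C(t/w)^\nu$ cells, so
$$I(g_j)\le Cn\epsilon^2t^\nu+Cm(t/w)^\nu\,\Psi(\epsilon w/t)\le C.$$
The last step uses (6), as $\epsilon\le\Sigma_p$ or $\epsilon\le\Sigma_2$. Finally, $\max_jg_j\ge\epsilon/2$ on a set of volume at least $4^{-\nu}$. Lemma A.1 gives integrated error at least $c\epsilon$. This proves the integrated lower bound $cR_0$, and hence $\mathcal M\ge cR_0$.

**Part 3: the logarithmic terms.** Suppose $\nu=a\in\{2,p\}$, and put $\epsilon=\Lambda_a$ and $z=K\wedge n$. If $z$ is bounded or $\epsilon\le\rho$, then (7) gives $\epsilon\le CR_0$. So assume that $z$ is large and $\epsilon>\rho$.

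Then $\epsilon\le\ell^Cn^{-1/2}$. For $a=2$ this is immediate. For $a=p$, the inequality $\epsilon>\rho$ and (7) force $\lambda\le\ell^C$, because $\nu/(2\beta+\nu)>1/(2\beta+1)$, and the bound follows.

Put $\eta=1/\{8(\beta+\nu)\}$, $t_i=16^iz^{-2\eta}$ and $J=\lfloor\eta\log_{16}z\rfloor\asymp\ell$. For large $z$,
$$t_0\ge C_0w,\qquad\epsilon\le t_0^\beta,\qquad n\epsilon^2t_J^\nu\le1.$$
Let $\varphi$ be smooth with values in $[0,1]$, equal to $1$ for $|x|\le1/2$ and to $0$ for $|x|\ge1$. For $i\in[J]$, let $g_i$ be the result of applying $\mathcal S$, with parameters $(\epsilon/J,t_i)$, to $(\epsilon/J)\varphi(\cdot/t_i)$. The sum $g=\sum_ig_i$ satisfies $0\le g\le\epsilon$ and $g(0)=\epsilon$.

Each $g_i$ is locally constant outside the annulus $t_i/4\le|x|\le2t_i$, and these annuli are more than $t_0$ apart. If $\beta>1$, derivatives of different $g_i$ have disjoint supports, so (11) gives $\|g\|_\beta\le C$. If $\beta\le1$, at most one $g_i$ differs between two points at distance at most $t_0$, and larger distances are handled by $\epsilon\le t_0^\beta$. Again $\|g\|_\beta\le C$.

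Every cell meets at most one annulus. Since $\nu=a$,
$$\sum_km\operatorname{Var}_k(g)\le Cm\sum_{i=1}^J\Big(\frac{t_i}w\Big)^\nu\Psi\Big(\frac{\epsilon w}{Jt_i}\Big)\le\begin{cases}Cm\epsilon^2/J,&a=2,\\ Cm\epsilon^pJ^{1-p}/w,&a=p.\end{cases}$$
Both expressions are bounded by the definition of $\Lambda_a$. Also $n\mu_0g^2\le Cn\epsilon^2t_J^\nu\le C$. Thus a constant multiple of $g$ is feasible in (1), and $\mathcal M\ge c\Lambda_a$. ∎

### A.2.5 Proof of Theorem 2.5

The mixture density still lies between positive constants. The variance on an original territory is at most $C$ times the variance on its enlargement, so Part 1 of Section A.2.3 is unchanged.

If $T_k$ meets a block $Q$, its enlargement contains both $T_k$ and $Q$, and each fills a fixed fraction of it. Hence $u_k$ is within $C\operatorname{Var}_k(g)^{1/2}$ of the mean of $g$ on $Q$. This gives $\sum_Qo_Q^2\le C/m$ in place of (8). Run Part 3 with $\epsilon=n^{-1/2}+\Sigma_2$, applying the Cauchy–Schwarz inequality to all blocks. Only the first term of (10) remains, which proves the upper bound.

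For the lower bound, take $\mathcal SG=G$ throughout Section A.2.4. Enlarged cells have diameter at most $Cw$, so (11) holds with $\Delta^2$ in place of $\Psi(\Delta)$. After increasing $C_0$, Parts 2 and 3 apply with $\epsilon=\min\{U,\Sigma_2\}$ and $\epsilon=\Lambda_2$, respectively. ∎

### A.2.6 Proof of Corollary 2.6

Let $\widehat q(x)$ be the $(1-\alpha)$-quantile of $\widehat F(\cdot\mid x)$. Since $F(\cdot\mid x)$ is continuous, $|F(\widehat q(x)\mid x)-(1-\alpha)|\le\delta_1(x;\widehat F)$. The integrated bound of Theorem 2.4 gives the first claim.

For the second, condition on $\mathcal T$. Let $\chi(x)$ and $\chi'(x)$ be the conditional coverages produced by two independent calibration sets, and let $B,B'$ be their integrals. The two families of prediction sets are nested, so $\chi-\chi'$ has one sign. By Jensen's inequality and (5),
$$\mathbb E\int|\chi-\mathbb E\chi|\le\mathbb E\int|\chi-\chi'|=\mathbb E|B-B'|\le n^{-1/2}.$$
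The claim follows from Theorem 2.4 and the triangle inequality.

Under the conditions of the third claim, $\nu<p$, and both $\Sigma_p$ and $\sqrt{K/n}$ tend to infinity with $K$. The minimum in $R_0$ eventually equals $n^{-\beta/(2\beta+d)}$. Steps 2–4, applied to the target training set with zero offset and with this rate in place of $\omega$, attain it by the argument of Section A.2.2. ∎

## A.3 Limitations

The lower bounds concern sublevel sets of a fixed score. They extend automatically to larger heterogeneity models and to unknown covariate laws. The matching upper bounds need the offset model, known $\beta$, known covariate laws and $n_k\ge n$. We impose no privacy or computational constraints. For the error integrated over $x$, our bounds differ by the terms $\Lambda_2$ and $\Lambda_p$, which vanish unless $\nu\in\{2,p\}$.
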